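# A SHORT PROOF OF THE FLUCTUATION INEQUALITY FOR COMPOUND MULTIVARIATE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* The Einmahl–Ruymgaart fluctuation inequality for the compound multivariate empirical process, based on i.i.d. observations with bounded jumps, is proved by attaching random signs to the observations and reflecting once for each face of a rectangle. The proof needs no Poisson process and no distinction of cases. It gives explicit constants and does not require a continuous d.f. Under the same assumptions, a separate variant brings the constant in the exponent to its best possible value as the sample size increases.

*AMS subject classification:* 60E15, 62G30.

*Key words and phrases:* Compound empirical process, fluctuation inequality, symmetrization, reflection.

## 1. Introduction

This note is concerned with the multivariate empirical process whose jumps are bounded random variables. The main result of Einmahl and Ruymgaart (1986), henceforth ER (1986), is their Theorem 1.1, an exponential bound for the oscillation of this process within a rectangle. Their convergence theorems for weighted processes and regression estimators are built on it. A short self-contained proof of the bound is given in Section 2. Section 3, which is not needed for that proof, sharpens the exponent.

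ER (1986) follow Ruymgaart and Wellner (1984) and pass to a compound Poisson process by conditioning on its number of points. This requires a rectangle of probability at most 1/2, so that larger rectangles have to be bisected, using the continuity of the d.f. The Poisson process is then symmetrized and subjected to a maximal inequality that holds only above a certain level, so that low levels need an argument of their own. Einmahl (1987) obtains a sharper exponent for the ordinary empirical process along the Poisson route, and the restriction to probability 1/2 persists in the general comparison lemma of Giné, Mason and Zaitsev (2003). A bound of the same type can also be drawn from the concentration theorem of Talagrand (1996) and an entropy estimate, but that rests on far deeper results.

Two observations shorten the argument. First, once the sample is fixed, random signs supply increments that are both independent and symmetric, so the Poisson process can be dropped. Second, the empirical process is a multiple of a conditional expectation of the signed process. Exponential moments can therefore be compared for all rectangles at once, and no level is exceptional.

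The individual tools are classical. Closest in method are Marcus and Zinn (1984), who treat weighted univariate processes by symmetrization. Step 1 below is a rearrangement of the usual symmetrization lemma (van der Vaart and Wellner, 1996, Lemma 2.3.1). Step 2 is Lévy's reflection argument, whose use along an ordered univariate sample is standard; see Gnettner, Yeon and Kokoszka (2026) for a recent instance. The idea of iterating a maximal inequality over the coordinates is found in Wichura (1969), Cairoli (1970) and Orey and Pruitt (1973), and it is used in ER (1986) as well. Step 3 is the computation of Bennett (1962). The contribution of Section 2 is the way these are combined, and all three are carried out in full.

## 2. Basic inequality and assumptions

Write $I=(0,1]$, and let $\mathcal R$ be the class of rectangles $(s_1,t_1]\times\dots\times(s_d,t_d]\subset I^d$. The observations $(X_i,Y_i)$, $i\in\mathbb N$, are i.i.d. in $I^d\times\mathbb R$, with arbitrary dependence between $X_i$ and $Y_i$. The only further condition is the following.

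*Assumption* 2.1: There is a number $K\in(0,\infty)$ such that $|Y_i|\le K$.

For Borel sets $S\subset I^d$ put

$$\xi_i(S)=Y_i1_S(X_i),\qquad M\{S\}=E\xi_1(S),\qquad V\{S\}=E\xi_1^2(S). \tag{2.1}$$

The compound empirical process is

$$U_n^*\{S\}=n^{-1/2}\sum_{i=1}^n\big(\xi_i(S)-M\{S\}\big). \tag{2.2}$$

Fix $R\in\mathcal R$. We take $V\{R\}>0$, since otherwise the process vanishes a.s. on the subsets of $R$. Suprema over $S\subset R$ always refer to $S\in\mathcal R$. Approximating endpoints from the right shows that they may be restricted to the countably many $S$ whose endpoints are rational or are endpoints of $R$. Hence they are measurable.

We will use the functions

$$g(u)=e^u-1-u,\qquad \psi(z)=2z^{-2}\int_0^z\log(1+u)\,du\quad(z>0),\qquad\psi(0)=1. \tag{2.3}$$

Comparing power series term by term gives

$$g(\theta y)\le (y/K)^2\,g(|\theta|K),\qquad |y|\le K,\ \theta\in\mathbb R. \tag{2.4}$$

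**Theorem 2.1:** *Fluctuation inequality. Under Assumption* 2.1, *for every* $R\in\mathcal R$ *with* $V\{R\}>0$, *every* $n\in\mathbb N$ *and every* $\lambda\ge0$,

$$P\Big(\sup_{S\subset R}|U_n^*\{S\}|\ge\lambda\Big)\le 2^{2d+1}\exp\left(\frac{-\lambda^2}{8V\{R\}}\,\psi\Big(\frac{K\lambda}{2n^{1/2}V\{R\}}\Big)\right). \tag{2.5}$$

This is Theorem 1.1 of ER (1986), with their constants equal to $A=1/8$, $B=K/2$ and $C=2^{2d+1}$, and without their continuity assumption. As in that theorem, only $C$ depends on $d$.

*Proof:* *Step* 1. *Random signs.* Take a second sample $(X_i',Y_i')$, $i\le n$, with the same law, and fair signs $\varepsilon_1,\dots,\varepsilon_n$. The two samples and the $n$ signs are mutually independent. Define

$$(\tilde X_i,\tilde Y_i)=\begin{cases}(X_i,Y_i),&\varepsilon_i=1,\\ (X_i',Y_i'),&\varepsilon_i=-1,\end{cases}\qquad\quad T(S)=\sum_{i=1}^n\varepsilon_i\tilde Y_i1_S(\tilde X_i).$$

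Whatever the values of the signs, the mixed sample $(\tilde X_i,\tilde Y_i)_{i\le n}$ has the law of the original one. It is therefore independent of the signs.

Given the original sample, the $i$-th term of $T(S)$ has mean $\frac12\xi_i(S)-\frac12M\{S\}$. So $T(S)$ has conditional mean $\frac12n^{1/2}U_n^*\{S\}$. By Jensen's inequality, for every $\theta\in\mathbb R$,

$$E\sup_{S\subset R}\exp\big(\tfrac12\theta n^{1/2}U_n^*\{S\}\big)\le E\sup_{S\subset R}e^{\theta T(S)}. \tag{2.6}$$

*Step* 2. *Reflection.* Condition on the mixed sample, so that only the signs are random, and write $W=\theta T$. Let $\mathcal D$ be any class of sets, and let $\mathcal H$ be a class that is totally ordered by inclusion. We claim that for every $u\in\mathbb R$

$$P\Big(\max_{D\in\mathcal D,\,H\in\mathcal H}W(D\cap H)>u\Big)\le2P\Big(\max_{D\in\mathcal D}W(D)>u\Big). \tag{2.7}$$

Only the traces of the sets on $\{\tilde X_1,\dots,\tilde X_n\}$ matter, so both classes may be taken finite. List the pairs $(H,D)$ in such a way that $H$ never decreases. Let $\Omega_{H,D}$ be the event that $(H,D)$ is the first pair with $W(D\cap H)>u$.

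This event depends only on the signs of the points in $H$. The variable $W(D\setminus H)$ is symmetric and independent of those signs. Given $\Omega_{H,D}$, it is thus nonnegative with probability at least 1/2, and in that case $W(D)>u$. Summing over the disjoint events $\Omega_{H,D}$ proves (2.7).

Every rectangle $S\subset R$ is the intersection of $R$ with $2d$ half-spaces, one from each of the totally ordered classes

$$\big\{\{x:x_j>s\}:s\in\mathbb R\big\},\qquad\big\{\{x:x_j\le t\}:t\in\mathbb R\big\},\qquad j=1,\dots,d. \tag{2.8}$$

Applying (2.7) once for each class, we find

$$P\Big(\sup_{S\subset R}W(S)>u\Big)\le4^dP\big(W(R)>u\big).$$

Integrate over $\mathbb R$ against $e^u\,du$ and average over the mixed sample. This gives

$$E\sup_{S\subset R}e^{\theta T(S)}\le4^d\,Ee^{\theta T(R)}. \tag{2.9}$$

*Step* 3. *Markov's inequality.* The variable $T(R)$ is a sum of $n$ independent terms, bounded by $K$, with mean 0 and variance $V\{R\}$. Put $v=nV\{R\}/K^2$. By (2.4),

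$$Ee^{\theta T(R)}\le\Big(1+\frac vn\,g(|\theta|K)\Big)^n\le\exp\big(v\,g(|\theta|K)\big). \tag{2.10}$$

Now let $\theta\ge0$ and use (2.6), (2.9) and (2.10) for both $\theta$ and $-\theta$. With $z=K\lambda/(2n^{1/2}V\{R\})$ we have $\frac12\theta n^{1/2}\lambda=v\theta Kz$, so Markov's inequality yields

$$P\Big(\sup_{S\subset R}|U_n^*\{S\}|\ge\lambda\Big)\le2\cdot4^d\exp\big(-v\,[\theta Kz-g(\theta K)]\big). \tag{2.11}$$

For $\theta K=\log(1+z)$ the expression in square brackets equals

$$(1+z)\log(1+z)-z=\tfrac12z^2\psi(z).$$

Since $\frac12vz^2=\lambda^2/(8V\{R\})$, this is (2.5). Q.E.D.

*Remark* 2.1: The proof also applies to independent observations that are not identically distributed. One takes $(X_i',Y_i')$ to be a copy of $(X_i,Y_i)$ and replaces $M$ and $V$ by their averages over $i\le n$. In (2.10) the power becomes a product, with the same upper bound.

*Remark* 2.2: The dependence on $K$, left implicit in ER (1986), cannot be removed. Take $n=1$, $Y_1=K$, $\lambda=K/2$ and $P(X_1\in R)=p\le1/2$. The probability in (2.5) is then at least $p$. If $A$, $B$ and $C$ were free of $K$, letting $K\to\infty$ would give $p\le C\exp(-A/(4p))$, which is false for small $p$.

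## 3. The constant in the exponent

No bound of the form (2.5) can hold for all large $n$ with $1/8$ replaced by a number exceeding $1/2$. To see this, take $R=I^d$, let the $Y_i$ be fair signs, and apply the central limit theorem to $U_n^*\{R\}$.

The value $1/2$ can be approached by the same three steps, with a compound Poisson process in the role of $T$. Because we again take a conditional expectation, no restriction on $R$ arises. The idea is that of Le Cam's Poissonization lemma, which has the constant $1-e^{-1}$; see van der Vaart and Wellner (1996, Chapters 3.5 and 3.6). Define

$$\kappa_n=1-e^{-n}n^n/n!\,, \tag{3.1}$$

so that $1-(2\pi n)^{-1/2}\le\kappa_n<1$ by Stirling's formula.

In place of reflection we use the inequality of Doob (1953): a nonnegative submartingale $L_1,\dots,L_m$ satisfies

$$E\max_{k\le m}L_k^p\le\Big(\frac p{p-1}\Big)^pEL_m^p,\qquad p>1. \tag{3.2}$$

**Theorem 3.1:** *Under Assumption* 2.1, *for every* $R\in\mathcal R$ *with* $V\{R\}>0$, *every* $n\in\mathbb N$ *and every* $\lambda\ge0$,

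$$P\Big(\sup_{S\subset R}|U_n^*\{S\}|\ge\lambda\Big)\le2e^{2d}\exp\left(\frac{-\kappa_n^2\lambda^2}{2V\{R\}}\,\psi\Big(\frac{\kappa_nK\lambda}{n^{1/2}V\{R\}}\Big)\right). \tag{3.3}$$

*Proof:* *Step* 1. Let $\nu$ be Poisson with mean $n$ and independent of the observations. This time put

$$T(S)=\sum_{i\le\nu}\xi_i(S)-nM\{S\}=\sum_{i\ge1}1_{\{\nu\ge i\}}\big(\xi_i(S)-M\{S\}\big)+(\nu-n)M\{S\}.$$

Let $\mathcal G$ be the $\sigma$-field generated by the symmetric functions of the first $n$ observations. Given $\mathcal G$, the term $(\nu-n)M\{S\}$ and the terms with $i>n$ have mean 0. By exchangeability, a term with $i\le n$ has conditional mean $P(\nu\ge i)\,n^{-1/2}U_n^*\{S\}$. Moreover,

$$\sum_{i\le n}P(\nu\ge i)=n-E(\nu-n)^+=n-n\sum_{k>n}\big(P(\nu=k-1)-P(\nu=k)\big)=n\kappa_n .$$

Consequently

$$E\big(T(S)\mid\mathcal G\big)=\kappa_nn^{1/2}U_n^*\{S\}, \tag{3.4}$$

and (2.6) holds with $\kappa_n$ in place of $\frac12$.

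*Step* 2. The centered compound Poisson process $T$ is additive, and its restrictions to disjoint sets are independent. All exponential moments are finite, since $|T(S)|\le K(\nu+n)$.

Let $\mathcal D$ be a finite class of Borel sets and let $H_1\subset\dots\subset H_m=I^d$ be Borel sets. The sequences $T(D\cap H_k)$, $k\le m$, are martingales for the filtration generated by the restrictions of $T$ to the $H_k$. Hence $L_k=\max_{D\in\mathcal D}\exp(\theta T(D\cap H_k)/p)$ is a submartingale. Letting $p\to\infty$ in (3.2), we obtain

$$E\max_{D\in\mathcal D,\,k\le m}e^{\theta T(D\cap H_k)}\le e\,E\max_{D\in\mathcal D}e^{\theta T(D)}. \tag{3.5}$$

Apply this to finite subclasses of the $2d$ classes in (2.8), traced on $I^d$ and with $I^d$ adjoined. Monotone convergence then gives (2.9) with $e^{2d}$ in place of $4^d$.

*Step* 3. With $v=nV\{R\}/K^2$, (2.4) gives

$$Ee^{\theta T(R)}=\exp\big(nE\,g(\theta\xi_1(R))\big)\le\exp\big(v\,g(|\theta|K)\big).$$

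So (2.11) holds with $e^{2d}$ in place of $4^d$ and with $z=\kappa_nK\lambda/(n^{1/2}V\{R\})$. The choice $\theta K=\log(1+z)$ yields (3.3). Q.E.D.
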